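# Higher-Order Task Modeling: Exact Errors from the Optimal Number of Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares surrogates for the loss of a target task trained together with $\alpha$ out of $k$ source tasks. The original guarantee is an upper bound for the linear surrogate, with sample complexity $O(k\alpha^4\log^2k)$. We analyze the same procedure with interactions of order $d$, so that the surrogate has $D=\binom kd$ coefficients. For all $d\le\max\{k^{1/5},\alpha/6000\}$, the number of random subsets that is necessary and sufficient is of order $D+D\log D/\binom\alpha d$, with absolute constants. When $\binom\alpha d\gg\log D$, the threshold is $(1+o(1))D$. Above the threshold, we compute the estimation error and the gap between population and training risk up to a factor $1+o(1)$, for every bounded loss. The main tool is a new inequality that bounds the smallest eigenvalue of a sample covariance matrix at the Bai–Yin edge, even when the kurtosis is almost as large as the dimension.

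## 1 Introduction

How many multitask models must be trained before a surrogate of their losses is reliable, and how large is its error then? Task modeling [1] trains on $n$ random subsets of source tasks, evaluates each model on $N$ validation samples, and regresses the losses on the subset indicators. Its main theorem [1, Theorem 2.1] bounds the parameter error and the gap between population and training risk. Both bounds contain powers of $\alpha$, logarithms of $k$, and a Rademacher complexity.

Stronger tools are available, and they also cover surrogates with interaction terms. Write $D=\binom kd$ and $b=\binom\alpha d$. Matrix Chernoff bounds make least squares stable once $n\gtrsim D\log D$, as in recent work of Biau [4]. Fourth-moment methods [9] need $n\gtrsim\kappa D$, where the kurtosis $\kappa$ is at least $D/b$. Neither approach reaches $n=O(D)$ when the subsets are small compared with $k$ or the order $d$ grows.

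**Results.** We keep the independent sampling and the ordinary least squares of [1].

- A sample of size $n\ge\max\{(1+\epsilon)D,\ K(\epsilon)D\log D/b\}$ suffices (Theorem 2.1). Both terms are necessary, the second up to its constant (Theorem 2.3).
- In this range, the two upper bounds of [1] become asymptotic identities. The excess risk is $\sigma^2D/(n-D)+\nu^2/N$ and the risk gap is $\sigma^2D/n+\nu^2/N$. Here $\sigma^2$ is the variance that the surrogate cannot explain, and $\nu^2$ measures validation noise.
- A general lower-tail inequality for sample covariance matrices separates the dimension from the logarithm (Theorem 2.2).

**Summary.** Section 2 states the results and corrects a normalization error in the parameter bound of [1]. Section 3 compares sample sizes in several regimes, and Section 4 concludes. The proofs are in Appendix A.

### 1.1 Related work

*Surrogate Models:* Task modeling builds on datamodels [3], and its parameter bound also appears in [2]. The closest work on higher orders is [4], which uses the constant leverage of random subsets together with the matrix Chernoff method [6, 7]. A $D\log D$ requirement also appears in polynomial regression for Shapley values [5]. Specially designed dependent sampling removes the logarithm [8]. We determine when independent sampling already does so.

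*Smallest Eigenvalues:* The edge $(\sqrt n-\sqrt D)^2$ is due to Bai and Yin [11]. It has been extended to isotropic vectors under uniform tail conditions on projections [12], and to sparse matrices with independent entries [13]. The nonasymptotic bounds in [9, 10] multiply the dimension by a moment or small-ball constant. The universality bounds in [16] involve the norm of one summand, which is comparable to the whole matrix when $n\asymp D$.

*Proof Techniques:* Our parameter $\tau$ plays the role of the parameters that control crossings in [14, 15]. The estimate in which it appears is a Poisson analogue of the creation-operator bounds of free probability [17]. We combine three classical devices: the Skorokhod isometry [18], the Stroock–Varopoulos inequality, and Herbst's argument.

*Exact Risk:* For kernel regression of fixed degree on the sphere or cube, higher-degree components are known to act like independent noise [19]. We prove a statement of this kind for subsets of any density and for growing degree, using the standard leave-one-out method.

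## 2 Methodology

### 2.1 Preliminaries

**Problem setup.** Fix $1\le d\le\alpha\le k/2$, and let $\mathcal S$ be uniform on the $\alpha$-subsets of $\{1,\dots,k\}$. The training sets are fixed. A run on $S$ uses a fresh seed $\omega$ and returns
$$f(S)=\frac1N\sum_{j=1}^N\ell(S,\omega,z_j),\qquad 0\le\ell\le C.$$
The validation sample $Z=(z_1,\dots,z_N)$ is i.i.d., shared by all runs, and independent of the seeds and subsets. The dependence of $\ell$ on $S$ is arbitrary.

*Higher-order task models:* Let $\phi(S)=(\mathbb 1[T\subseteq S])_{|T|=d}\in\mathbb R^D$ and $g_\theta(S)=\theta^\top\phi(S)$. The case $d=1$ is the model of [1]. The space $V=\{g_\theta\}$ consists of the polynomials of degree at most $d$ in the membership indicators. The matrix $\Sigma=\mathbb E[\phi\phi^\top]$ is invertible [20]. We call $(k,\alpha,d)$ *admissible* if
$$d\le\max\{k^{1/5},\ \alpha/6000\}.$$
This always holds for $d=1$.

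*Risk and noise levels:* Let $\theta^\star$ minimize $\mathcal L(\theta)=\mathbb E(g_\theta(S)-f(S))^2$, and put $g^\star=g_{\theta^\star}$. Then
$$\mathcal L(\theta)-\mathcal L(\theta^\star)=\|g_\theta-g^\star\|^2=\|\theta-\theta^\star\|_\Sigma^2 .$$
Let $g_Z$ be the orthogonal projection of $S\mapsto\mathbb E_\omega f(S)$ onto $V$. Define
$$\sigma^2=\mathbb E\,(f(S)-g_Z(S))^2,\qquad \nu^2=N\,\mathbb E\|g_Z-g^\star\|^2 .$$
By orthogonality, $\mathcal L(\theta^\star)=\sigma^2+\nu^2/N$. We have $\sigma^2\le C^2/4$ because $V$ contains the constants. We have $\nu^2\le C^2/4$ because $g_Z$ is the projection of an average of $N$ i.i.d. functions with values in $[0,C]$.

**Notations.** Functions carry the $L^2(\mathcal S)$ norm, vectors carry the Euclidean norm, and $\|u\|_\Sigma^2=u^\top\Sigma u$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the parameter $\epsilon$ below.

### 2.2 Exact errors of higher-order task models

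The procedure has two steps.

i) **Collect losses:** Draw $S_1,\dots,S_n$ independently from $\mathcal S$ and run the training on each.

ii) **Fit the surrogate:** Let $\hat\theta_n$ minimize $\hat{\mathcal L}_n(\theta)=\frac1n\sum_i(g_\theta(S_i)-f(S_i))^2$.

*Theory.* The fit is non-unique with positive probability. We therefore introduce the event
$$\mathcal E=\Big\{\tfrac1n\textstyle\sum_i\phi(S_i)\phi(S_i)^\top\succeq\tfrac{\epsilon^2}{50}\Sigma\Big\},$$
which can be checked before any model is trained.

**Theorem 2.1.** *For each $\epsilon\in(0,1]$ there is a constant $K=K(\epsilon)$ with the following property. Let $(k,\alpha,d)$ be admissible and*
$$n\ge\max\Big\{(1+\epsilon)D,\ K\,\frac{D\log D}{b}\Big\}.\tag{1}$$
*Then $\Pr[\mathcal E]\ge1-n^{-4}$. For every loss and every $N$,*
$$\mathbb E\big[\|\hat\theta_n-\theta^\star\|_\Sigma^2\ \big|\ \mathcal E\big]=(1+\xi_1)\frac{\sigma^2D}{n-D}+\frac{\nu^2}N,\tag{2}$$
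$$\mathcal L(\theta^\star)-\mathbb E\,\hat{\mathcal L}_n(\hat\theta_n)=(1+\xi_2)\frac{\sigma^2D}{n}+\frac{\nu^2}N,\tag{3}$$
*where $|\xi_1|,|\xi_2|\lesssim\sqrt{\frac Dn\left(\frac1b+k^{-1/20}\right)}$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta-n^{-4}$,*
$$\max\Big\{\frac{\|\hat\theta_n-\theta^\star\|_\Sigma}{C},\ \frac{\mathcal L(\theta^\star)-\hat{\mathcal L}_n(\hat\theta_n)}{C^2}\Big\}\lesssim\sqrt{\Big(\frac Dn+\frac1N\Big)\log\frac5\delta}.\tag{4}$$

Under (1), $\xi_1$ and $\xi_2$ tend to zero as $k\to\infty$, uniformly over $\alpha$, $d$, $n$, $N$ and the loss. At $d=1$, inequality (4) removes the powers of $\alpha$, the logarithms of $k$, and the Rademacher term from the risk bound of [1].

*Remark (the Euclidean norm).* For $d=1$, the smallest eigenvalue of $\Sigma$ is $\frac{\alpha(k-\alpha)}{k(k-1)}$. Hence
$$\|\hat\theta_n-\theta^\star\|\le\sqrt{2k/\alpha}\;\|\hat\theta_n-\theta^\star\|_\Sigma.$$
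Equation (18) of [1] instead bounds this eigenvalue below by $1-\alpha/k$, and the resulting Euclidean bound is false for small $\alpha$.

To see this, take $\alpha=2$ and $k$ even. Let $\ell=C$ if $S$ contains one task from each half, and $\ell=0$ otherwise. By symmetry $g^\star$ is constant, so $\sigma^2\asymp C^2$. As $n\to\infty$, the vector $\sqrt n(\hat\theta_n-\theta^\star)$ tends to a centered Gaussian with total variance $\sigma^2\operatorname{tr}\Sigma^{-1}\asymp C^2k^2$. By the Paley–Zygmund inequality, the error is $\gtrsim Ck/\sqrt n$ with limiting probability at least $1/12$. For large $N$, the bound in [1, 2] would give $O(C\sqrt k\log k/\sqrt n)$.

### 2.3 Controlling the smallest eigenvalue

Let $x\in\mathbb R^D$ be a finitely supported random vector with $\mathbb E[xx^\top]=I$ and $\|x\|^2\le R$. Let $x'$ be an independent copy. Put $\kappa=\max_{\|v\|=1}\mathbb E\langle x,v\rangle^4$. Let $\tau$ be the smallest number such that every map $\psi:\mathbb R^D\to\mathbb R^D$ satisfies
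$$\mathbb E\big[\langle x,x'\rangle\langle x,\psi(x')\rangle\langle x',\psi(x)\rangle\big]\le\tau\,\mathbb E\|\psi(x)\|^2.\tag{5}$$

**Theorem 2.2.** *We have $\kappa\le\tau\le\sqrt{\kappa R}$. If $x_1,\dots,x_n$ are independent copies of $x$ and $n\ge R$, then for all $t>0$,*
$$\Pr\Big[\lambda_{\min}\Big(\sum_{i=1}^nx_ix_i^\top\Big)\le(\sqrt n-\sqrt R)^2-t\Big]\le2D\exp\Big(-\frac{t^2}{2n\tau}\Big).$$

When $R=D$, the sample size needed for stability is of order $D+\tau\log D$. For comparison, [6] needs $D\log D$ and [9] needs $\kappa D$. In particular, for $n\asymp D$ the Bai–Yin lower bound holds as soon as $\kappa=o(D/\log^2D)$.

### 2.4 Matching lower bounds

If $\sigma=\nu=0$, then (2) says that least squares returns $\theta^\star$ exactly. Below the threshold, even this consequence fails.

**Theorem 2.3.**

*(i) Fix $\epsilon\in(0,1)$ and let $k\to\infty$ through admissible triples. Suppose that $n<D$ or $n\le(1-\epsilon)D\log D/b$. With probability $1-o(1)$, the least-squares solution is not unique. Every estimator based on these runs fails to return $\theta^\star$ with probability $1-o(1)$ on some loss with $\sigma=\nu=0$.*

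*(ii) For every estimator using $n$ runs, even one that chooses its subsets adaptively, some loss with $\nu=0$ satisfies*
$$\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2\ge\frac{C^2D}{4n}\,e^{-2\sqrt{D/n}}.$$

Returning $0$ outside $\mathcal E$ adds at most $C^2n^{-4}$ to the error in (2). Since $\sigma^2\le C^2/4$, the sampling error of least squares has the optimal order throughout (1). Its constant is also optimal as $n/D\to\infty$.

## 3 Examples

The table compares (1) with $D\min\{\log D,\ D/b\}$, the least order of sample size that the bounds of [4, 6, 9] can certify. Here $\epsilon$ is fixed and $k$ is large.

| Regime | Earlier bounds | Theorems 2.1 and 2.3 |
|---|---|---|
| $d=1$, $\alpha\le\log k$ | $k\log k$ | $\Theta(k\log k/\alpha)$ |
| $d=1$, $\log k\ll\alpha\le\sqrt k$ | $k\log k$ | $(1+\epsilon)k$ |
| $d=2$, $\sqrt{\log k}\ll\alpha\le\sqrt k$ | $k^2\log k$ | $(1+\epsilon)\binom k2$ |
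| $\alpha=k/2$, $d=\lfloor k/12000\rfloor$ | $kD$ | $(1+\epsilon)D$ |

Larger subsets lower the required number of runs, until there is about one run per coefficient.

## 4 Conclusion

We determined the sample complexity of least-squares task modeling and its leading-order error for every bounded loss. Two cases remain open. When $b=O(\log D)$, we locate the threshold only up to a constant factor. For non-admissible orders, our proof applies when $n\ge(1+\epsilon)D$ and $n\gtrsim\tau\log D$, with relative errors $O(\sqrt{\tau/n})$, but we do not claim that this condition is optimal.

## A Proofs of Theorems 2.1, 2.2 and 2.3

**Notations:** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ denote the Frobenius inner product and norm.

### A.1 Proof of Theorem 2.2

**Lemma A.1.** *With $y$ ranging over the support of $x$ and $v$ over unit vectors,*
$$1\le\kappa\le\tau\le\max_{y,v}\mathbb E\big[|\langle x,y\rangle|\,\langle x,v\rangle^2\big]\le\min\{R,\sqrt{\kappa R}\}.$$

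*Proof.* The first inequality is Jensen's. For the second, take $\psi(x)=\langle x,v\rangle^2v$ in (5). The left side equals $\|\mathbb E[\langle x,v\rangle^3x]\|^2\ge(\mathbb E\langle x,v\rangle^4)^2$, and the right side equals $\tau\,\mathbb E\langle x,v\rangle^4$.

By the AM–GM inequality and symmetry, the left side of (5) is at most $\mathbb E[|\langle x,x'\rangle|\langle x,\psi(x')\rangle^2]$. Conditioning on $x'$ gives the third inequality. The last follows from $|\langle x,y\rangle|\le R$ and from Cauchy–Schwarz. □

We first work with a Poisson number of samples. Let $x$ take the value $y_s$ with probability $\mu_s$. Let $M=(M_s)$ have independent coordinates $M_s\sim\mathrm{Poisson}(n\mu_s)$. For a function $F$ of $M$ with polynomial growth, write $F^{+s}(M)=F(M+e_s)$ and $\nabla_sF=F^{+s}-F$. The Poisson weights satisfy
$$\mathbb E[M_sF]=n\mu_s\,\mathbb E[F^{+s}].\tag{6}$$
For a family $u=(u_s)$ of bounded matrix-valued functions of $M$, define
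$$\nabla^*u=\sum_s\big(M_s\,u_s(M-e_s)-n\mu_s\,u_s(M)\big).$$
The next lemma is the Skorokhod isometry in this finite setting.

**Lemma A.2.** *We have $\mathbb E\langle\nabla^*u,F\rangle=n\sum_s\mu_s\mathbb E\langle u_s,\nabla_sF\rangle$, and*
$$\mathbb E\|\nabla^*u\|_F^2=n\sum_s\mu_s\mathbb E\|u_s\|_F^2+n^2\sum_{s,s'}\mu_s\mu_{s'}\mathbb E\langle\nabla_{s'}u_s,\nabla_su_{s'}\rangle.$$

*Proof.* The first identity follows from (6). Substituting $M+e_s$ in the definition of $\nabla^*$ gives $\nabla_s\nabla^*u=u_s+\nabla^*(\nabla_su)$. Apply the first identity with $F=\nabla^*u$ and insert this formula. Then apply the first identity again to $\mathbb E\langle u_s,\nabla^*(\nabla_su)\rangle$. □

*Proof of Theorem 2.2.* Let $A=\sum_sM_sy_sy_s^\top$. For $\beta>0$, put
$$H=e^{-\beta A/2},\qquad\Phi=\mathbb E\operatorname{tr}e^{-\beta A}=\mathbb E\|H\|_F^2,\qquad m=-\frac{d}{d\beta}\log\Phi=\frac{\mathbb E\operatorname{tr}(Ae^{-\beta A})}{\Phi}.$$
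Isotropy and (6) give
$$\sum_s\mu_s\mathbb E\|Hy_s\|^2=\Phi,\qquad n\sum_s\mu_s\mathbb E\|H^{+s}y_s\|^2=m\Phi.\tag{7}$$

*Step 1: the effect of one more sample.* For real $\lambda,\lambda'$, Cauchy–Schwarz applied to $\int_\lambda^{\lambda'}e^{-\beta z/2}dz$ gives
$$(e^{-\beta\lambda'/2}-e^{-\beta\lambda/2})^2\le\tfrac\beta4(e^{-\beta\lambda}-e^{-\beta\lambda'})(\lambda'-\lambda).$$
Sum this over orthonormal eigenpairs $(\lambda,v)$ of $A$ and $(\lambda',v')$ of $A^{+s}=A+y_sy_s^\top$, with weights $\langle v,v'\rangle^2$. The result is
$$\|\nabla_sH\|_F^2\le\tfrac\beta4\operatorname{tr}\big[(e^{-\beta A}-e^{-\beta A^{+s}})y_sy_s^\top\big]=\tfrac\beta4\big(\|Hy_s\|^2-\|H^{+s}y_s\|^2\big).$$
By (7),
$$n\sum_s\mu_s\mathbb E\|\nabla_sH\|_F^2\le\tfrac\beta4(n-m)\Phi.\tag{8}$$
In particular, $\gamma:=\sqrt n-\sqrt m\ge0$.

*Step 2: two bounds on $\nabla^*u$.* Take $u_s=y_sy_s^\top H$. By Lemma A.2, Cauchy–Schwarz and (7),
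$$\mathbb E\langle\nabla^*u,H\rangle=n\sum_s\mu_s\mathbb E\langle Hy_s,H^{+s}y_s\rangle-n\Phi\le(\sqrt{nm}-n)\Phi=-\sqrt n\,\gamma\,\Phi.$$
A second use of Cauchy–Schwarz gives $\mathbb E\|\nabla^*u\|_F^2\ge n\gamma^2\Phi$.

For an upper bound, note that $\|u_s\|_F^2\le R\|Hy_s\|^2$. Let $\psi_j(y_s)$ be the $j$-th column of $\nabla_sH$. Then
$$\langle\nabla_{s'}u_s,\nabla_su_{s'}\rangle=\sum_j\langle y_s,y_{s'}\rangle\langle y_s,\psi_j(y_{s'})\rangle\langle y_{s'},\psi_j(y_s)\rangle.$$
Apply (5) to each $\psi_j$ with $M$ fixed. Lemma A.2, (7) and (8) yield
$$\mathbb E\|\nabla^*u\|_F^2\le nR\Phi+n\tau\cdot\tfrac\beta4(n-m)\Phi.$$

*Step 3: integration in $\beta$.* Compare the two bounds and use $n-m\le2\sqrt n\,\gamma$. We obtain $\gamma^2\le R+\frac12\tau\beta\sqrt n\,\gamma$, and so $\gamma\le\sqrt R+\frac12\tau\beta\sqrt n$.

Put $a=\sqrt n-\sqrt R\in[0,\sqrt n]$. Then
$$m\ge\big(a-\tfrac12\tau\beta\sqrt n\big)_+^2\ge a^2-n\tau\beta.$$
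Since $\Phi=D$ at $\beta=0$, integration gives $\Phi\le D\exp(-a^2\beta+n\tau\beta^2/2)$. Markov's inequality with $\beta=t/(n\tau)$ now gives
$$\Pr[\lambda_{\min}(A)\le a^2-t]\le e^{\beta(a^2-t)}\Phi\le De^{-t^2/(2n\tau)}.$$

Finally, $A$ is distributed as $\sum_{i\le n'}x_ix_i^\top$ with an independent $n'\sim\mathrm{Poisson}(n)$. The event $n'\le n$ has probability at least $1/2$, and on it this sum is $\preceq\sum_{i\le n}x_ix_i^\top$. Passing to exactly $n$ samples therefore costs a factor of at most two. □

### A.2 Proof of Theorem 2.1

From now on, $x(S)=\Sigma^{-1/2}\phi(S)$. Relabeling the tasks permutes the coordinates of $\phi$ and commutes with $\Sigma$. It therefore acts on $x$ by orthogonal maps, and it is transitive on $\alpha$-subsets. In particular $\|x(S)\|^2=D$ for all $S$, so we may take $R=D$.

**Lemma A.3.** *For all $1\le d\le\alpha\le k/2$,*
$$\tau\le\frac{2D}b+\frac{8Dd\alpha^2}k,\qquad\kappa\le e\sqrt\alpha\,\Big(\frac{500d}\alpha\Big)^dD.\tag{9}$$
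*For admissible triples, $\tau\le2D/b+c_1Dk^{-1/20}/d$, where $c_1$ is an absolute constant.*

*Proof. First bound.* Since $\tau\le D$, we may assume $d\alpha^2\le k$. Fix $S'$ and put
$$\Lambda(S)=\langle x(S),x(S')\rangle,\qquad h(S)=\sum_{T\subseteq S',\,|T|=d}\mathbb 1[T\subseteq S].$$
Every $g\in V$ satisfies $\mathbb E[\Lambda g]=g(S')$. Hence $\mathbb E\Lambda^2=D$ and $\mathbb E[\Lambda h]=b$.

Each $d$-set lies in $S$ with probability $b/D$, so $\mathbb Eh=b^2/D$. Grouping pairs of $d$-sets $T\ne T'$ by $j=|T'\setminus T|$ gives $\mathbb E[h(h-1)]=\Delta b^2/D$, where
$$\Delta=\sum_{j=1}^{d}\binom dj\binom{\alpha-d}j\frac{\binom{\alpha-d}j}{\binom{k-d}j}\le e^{d\alpha^2/k}-1\le\frac{2d\alpha^2}k.$$
It follows that
$$\big\|\Lambda-\tfrac Dbh\big\|^2=D\Delta,\qquad\big\|\tfrac Db(h-1)_+\big\|^2\le D\Delta.$$
Thus $|\Lambda|$ is at most $D/b$ plus a function of norm at most $2\sqrt{D\Delta}$. By Lemma A.1 and Cauchy–Schwarz,
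$$\tau\le\frac Db+2\sqrt{\kappa D\Delta}\le\frac Db+\frac\tau2+2D\Delta.$$
Rearranging proves the first bound.

*Second bound.* We use the following published facts.

- By [21, Section 3], each $g\in V$ agrees on $\alpha$-subsets with a multilinear polynomial $G=G_0+\dots+G_d$ on $\{0,1\}^k$, where $G_j$ is homogeneous of degree $j$ and $\sum_i\partial_iG_j=0$. Under every exchangeable law of $y\in\{0,1\}^k$, the $G_j$ are orthogonal and $\mathbb EG_j^2=c(G_j)\,\mathbb E\prod_{i\le j}(y_{2i-1}-y_{2i})^2$. The number $c(G_j)$ does not depend on the law.
- By [22, Theorem 10.21], a polynomial $G$ of degree at most $d$ in independent Bernoulli$(p)$ variables, with $p\le1/2$, satisfies $\mathbb E_pG^4\le(9/p)^d(\mathbb E_pG^2)^2$.

Take $p=\alpha/k$, and let $(m)_j\ge(m/e)^j$ denote the falling factorial. The product $\prod_{i\le j}(y_{2i-1}-y_{2i})^2$ has mean $(2p(1-p))^j$ under the Bernoulli law. Under $\mathcal S$ its mean is
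$$\frac{2^j(\alpha)_j(k-\alpha)_j}{(k)_{2j}}\ge e^{-2j}(2p(1-p))^j.$$
Hence $\mathbb E_pG^2\le e^{2d}\|g\|^2$.

The law $\mathcal S$ is the Bernoulli law conditioned on $\sum_iy_i=\alpha$. This event has probability at least $e^{-\alpha}\alpha^\alpha/\alpha!\ge1/(e\sqrt\alpha)$. Therefore $\kappa\le e\sqrt\alpha\,(9e^4k/\alpha)^d$. The second bound follows from $D\ge(k/d)^d$ and $9e^4<500$.

*Admissible triples.* Suppose first that $d\le\alpha/6000$ and $\alpha\ge k^{1/5}$. The function $d\mapsto(2000d/\alpha)^d$ decreases on this range, and $d^2\le4^{d-1}$. Thus
$$d^2\kappa/D\le\sqrt\alpha\,(2000d/\alpha)^d\le2000/\sqrt\alpha.$$
This gives $\tau\le\sqrt{\kappa D}\le45Dk^{-1/20}/d$.

Otherwise, admissibility forces $d\le k^{1/5}$ and $\alpha\le6000k^{1/5}$. Then $d^2\alpha^2/k\le6000^2k^{-1/5}$, and the first bound in (9) gives the claim. □

For the next lemma, fix $Z$. Put $x_i=x(S_i)$ and $r_i=f(S_i)-g_Z(S_i)$. The pairs $(x_i,r_i)$ are i.i.d. with $\mathbb E[r_ix_i]=0$. Write
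$$\sigma_Z^2=\mathbb Er_i^2,\qquad\rho=D/n,\qquad\eta=\tau/n,\qquad c=\epsilon^2/50.$$
Note that $1/n\le\eta\le\rho$.

Let $A_m=\sum_{i\le m}x_ix_i^\top$ and $\mathcal E_m=\{A_m\succeq cnI\}$, so that $\mathcal E_n=\mathcal E$. Let $B_m=A_m^{-1}$ on $\mathcal E_m$, and $B_m=0$ otherwise. Finally, let $\zeta=\sum_{i\le n}r_ix_i$, and let $\Pi=(x_i^\top A_n^+x_j)_{i,j\le n}$ be the hat matrix.

**Lemma A.4.** *There is $K_1=K_1(\epsilon)$ such that, if $n\ge(1+\epsilon)D$ and $n\ge K_1\tau\log D$, then $\Pr[\mathcal E^c]\le n^{-4}$ and, given $Z$,*
$$\mathbb E\|B_n\zeta\|^2=\sigma_Z^2\Big(\frac\rho{1-\rho}+O(\rho\sqrt\eta)\Big),\qquad\mathbb E[r^\top\Pi r]=\sigma_Z^2D\,\big(1+O(\sqrt\eta)\big).$$

*Proof. Step 1: the good events.* For large $K_1$ we have $n\ge60/\epsilon$. Then $\sqrt m-\sqrt D\ge\epsilon\sqrt n/5$ for $n-3\le m\le n$. Theorem 2.2 with $t=cn$ gives
$$\Pr[\mathcal E_m^c]\le2De^{-c^2/(2\eta)}\le n^{-4}.$$
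The last inequality holds for large $K_1$, because $1/\eta\ge K_1\log D$ and $n\le D/\eta$.

*Step 2: quadratic forms.* Fix $S$ and let $q_m=x(S)^\top B_mx(S)\in[0,\rho/c]$. By symmetry, the law of $q_m$ does not depend on $S$. Its mean is therefore $\bar q_m=\mathbb E\operatorname{tr}B_m$.

Let $n-2\le m\le n$. On $\mathcal E_{m-1}$, the Sherman–Morrison formula gives $|q_m-q_{m-1}|\le(x(S)^\top B_{m-1}x_m)^2$. The Efron–Stein inequality then yields
$$\operatorname{Var}(q_m)\le n\,\mathbb E(q_m-q_{m-1})^2\le\frac{n\kappa D^2}{(cn)^4}+\frac{\rho^2}{c^2n^3}\lesssim\eta\rho^2.\tag{10}$$

On $\mathcal E$ we have $\sum_ix_i^\top B_nx_i=D$, so $\mathbb E[x_n^\top B_nx_n]=\rho\Pr[\mathcal E]$. On $\mathcal E_{n-1}$ we have $x_n^\top B_nx_n=q/(1+q)$, where $q=x_n^\top B_{n-1}x_n$ has the law of $q_{n-1}$. By Step 1 and (10),
$$\frac{\bar q_{n-1}}{1+\bar q_{n-1}}=\rho+O(\rho\sqrt\eta).$$
Here $\bar q_{n-1}\le1/c$ and $1-\rho\ge\epsilon/2$. Also $|\bar q_n-\bar q_{n-1}|\lesssim\rho\sqrt\eta$ by (10). Solving gives
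$$\bar q_n=\frac\rho{1-\rho}+O(\rho\sqrt\eta).$$

*Step 3: diagonal terms.* Expand $\|B_n\zeta\|^2=\sum_{i,j}r_ir_j\,x_i^\top B_n^2x_j$ and $r^\top\Pi r=\sum_{i,j}r_ir_j\Pi_{ij}$. By symmetry, the conditional means of $x_i^\top B_n^2x_i$ and $\Pi_{ii}$ given $(S_i,r_i)$ are constants. The two diagonal sums therefore have means
$$\sigma_Z^2\,\bar q_n\qquad\text{and}\qquad\sigma_Z^2\,\mathbb E\operatorname{rank}A_n=\sigma_Z^2D(1+O(n^{-4})).$$
These are the claimed main terms. It remains to prove
$$n^2\big|\mathbb E[r_1r_2\,x_1^\top B_n^2x_2]\big|+n\big|\mathbb E[r_1r_2\Pi_{12}]\big|\lesssim\sigma_Z^2\rho\sqrt\eta.\tag{11}$$

*Step 4: off-diagonal terms.* Define $B$ like $B_{n-2}$, but from samples $3,\dots,n$. The event $B=0$ has probability at most $n^{-4}$ and is independent of samples $1$ and $2$. Since $\Pi_{12}$ and $x_1^\top B_n^2x_2$ are $O(1)$, this event contributes $O(\sigma_Z^2n^{-2})$ to (11).

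Suppose $B\ne0$. Put
$$X=[x_1\ x_2],\quad Q=X^\top BX,\quad J=X^\top B^2X,\quad W=(I+Q)^{-1},\quad a_i=\frac1{1+Q_{ii}}.$$
The Woodbury identity gives $B_nX=BXW$. Hence $\Pi_{12}=-W_{12}$ and $x_1^\top B_n^2x_2=(WJW)_{12}$.

Inverting the $2\times2$ matrix $I+Q\succeq I$ gives $W_{ii}=a_i+O(Q_{12}^2)$ and $W_{12}=-a_1a_2Q_{12}+O(|Q_{12}|^3)$. Since $Q=O(1)$ and $J_{ii}=O(1/n)$,
$$\Pi_{12}=a_1a_2Q_{12}+O(|Q_{12}|^3),$$
$$x_1^\top B_n^2x_2=a_1a_2J_{12}-a_1a_2Q_{12}(a_1J_{11}+a_2J_{22})+O\big(Q_{12}^2|J_{12}|+|Q_{12}|^3/n\big).$$

To bound the remainders, replace $|r_1r_2|$ by $r_1^2$, using AM–GM and symmetry. Then integrate over $x_2$. Cauchy–Schwarz gives
$$\mathbb E_{x_2}\big[Q_{12}^2|J_{12}|+|Q_{12}|^3/n\big]\le\sqrt\kappa\,\|Bx_1\|^2\big(\|B^2x_1\|+\|Bx_1\|/n\big)\lesssim\frac{\sqrt\kappa D^{3/2}}{n^4}\le\frac{\rho\sqrt\eta}{n^2}.$$
This is the size required in (11).

The leading terms factor once we condition on $B$. Put
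$$v=\mathbb E[r_1a_1x_1\mid B],\qquad w=\mathbb E[r_1a_1^2J_{11}x_1\mid B].$$
After multiplication by $r_1r_2$, the leading terms have conditional means $v^\top Bv$ and $v^\top B^2v-2w^\top Bv$.

Isotropy gives $\|\mathbb E[\varphi x_1]\|^2\le\mathbb E\varphi^2$ for every scalar random variable $\varphi$. Thus $\|w\|\lesssim\sigma_Z/n$. Since $\mathbb E[r_1x_1]=0$, we may subtract the constant $1/(1+\bar q_{n-2})$ from $a_1$ in the definition of $v$. Then (10) gives $\mathbb E\|v\|^2\lesssim\sigma_Z^2\eta\rho^2$. These two bounds and $0\preceq B\preceq I/(cn)$ prove (11). □

*Proof of Theorem 2.1.* We first check the hypothesis of Lemma A.4. By Lemma A.3 and $\log D\le d\log k$,
$$\tau\log D\le2D\log D/b+c_1Dk^{-1/20}\log k.$$
If $K\ge4K_1$ and $k$ exceeds some $k_0(\epsilon)$, both terms are at most $n/(2K_1)$. If $k\le k_0$, then $b\le2^{k_0}$ and $\tau\le D$, so $K\ge2^{k_0}K_1$ suffices.

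*Identity (2).* Write $\hat g=g_{\hat\theta_n}$. On $\mathcal E$ the fit is linear in the observed losses. Hence $\mathbb E[\hat g\mid\mathcal E,Z]$ is the image of $\mathbb E_\omega f$ under a fixed matrix indexed by pairs of $\alpha$-subsets.

This matrix commutes with relabeling. Its $(S,S')$ entry therefore depends only on $|S\cap S'|$, so it is symmetric. It also maps into $V$ and fixes $V$. It is thus the orthogonal projection onto $V$, and $\mathbb E[\hat g\mid\mathcal E,Z]=g_Z$.

On $\mathcal E$ we have $\|\hat g-g_Z\|=\|B_n\zeta\|$, and $\mathcal E$ is independent of $Z$. Therefore
$$\mathbb E\big[\|\hat g-g^\star\|^2\mid\mathcal E\big]=\frac{\mathbb E\|B_n\zeta\|^2}{\Pr[\mathcal E]}+\frac{\nu^2}N.$$
Lemma A.4 and $\mathbb E\sigma_Z^2=\sigma^2$ give (2) with $|\xi_1|\lesssim\sqrt\eta$. Lemma A.3 bounds $\eta$ as claimed.

*Identity (3).* We have
$$\hat{\mathcal L}_n(\hat\theta_n)=\tfrac1n\big(\|r\|^2-r^\top\Pi r\big).\tag{12}$$
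By Lemma A.4, its mean is $\sigma^2(1-\rho+O(\rho\sqrt\eta))$. Subtract this from $\mathcal L(\theta^\star)=\sigma^2+\nu^2/N$.

*Inequality (4).* Let $t=\log(5/\delta)$. Changing one validation sample changes $\|g_Z-g^\star\|$ by at most $C/N$ and $\sigma_Z^2$ by at most $C^2/N$. By McDiarmid's inequality, outside an event of probability $2e^{-t}$,
$$\|g_Z-g^\star\|\lesssim C\sqrt{t/N},\qquad\mathcal L(\theta^\star)-\sigma_Z^2\lesssim C^2\sqrt{t/N}.\tag{13}$$

On $\mathcal E$ we have $\|\hat g\|^2\le\frac1{cn}\sum_i\hat g(S_i)^2\le C^2/c$. Also $\mathcal L(\theta^\star)\le C^2$. These bounds prove (4) when $\rho t>1$, so assume $\rho t\le1$.

Since $|g_Z|\le C\sqrt D$, we have, given $Z$,
$$\|r_ix_i\|\le2CD,\qquad\mathbb E\|r_ix_i\|^2\le C^2D,\qquad\mathbb Er_i^4\lesssim C^4D.$$
Bernstein's inequality in Hilbert space [23] concerns $n$ independent centered vectors with norm at most $L$ and second moment at most $s^2$. It bounds the norm of their sum by $s\sqrt{2nt}+Lt$, outside an event of probability $2e^{-t}$. Thus $\|\zeta\|\lesssim nC\sqrt{\rho t}$. On $\mathcal E$, this gives
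$$\|\hat g-g_Z\|\lesssim C\sqrt{\rho t},\qquad r^\top\Pi r/n\lesssim C^2\rho t.$$

Finally, the lower-tail inequality for sums of nonnegative variables gives
$$\sigma_Z^2-\|r\|^2/n\le\sqrt{2t\,\mathbb Er_1^4/n}\lesssim C^2\sqrt{\rho t}$$
outside an event of probability $e^{-t}$. Combining these estimates with (12) and (13) proves (4). □

### A.3 Proof of Theorem 2.3

*Part (i).* The design is rank deficient if $n<D$. Otherwise, $D\le n\le(1-\epsilon)D\log D/b$, so $b\le\log D$.

If $d>k^{1/5}$, admissibility would give $b\ge6000^d>5d\log d>\log D$. Hence $d\le k^{1/5}$ and $\log^2D=o(k)$.

Put $p=b/D=o(1)$. Let $U$ count the $d$-sets contained in none of $S_1,\dots,S_n$. Then
$$\mathbb EU=D(1-p)^n\ge D^{\epsilon-o(1)}\to\infty.$$
Let $\pi_{TT'}=\Pr[T'\subseteq S\mid T\subseteq S]$, so that $\sum_{T'}\pi_{TT'}=b$. For $T'\ne T$ we have $\pi_{TT'}\le\frac{\alpha-d}{k-d}\le2b/k$. Thus $np\,\pi_{TT'}\le2\log^2D/k=o(1)$.

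For large $k$, the probability that both $T$ and $T'$ are uncovered is therefore
$$(1-2p+p\pi_{TT'})^n\le(1-p)^{2n}(1+2np\,\pi_{TT'}).$$
Summing over pairs gives
$$\frac{\operatorname{Var}U}{(\mathbb EU)^2}\le\frac1{\mathbb EU}+\frac{2b\log D}D\to0.$$
So with probability $1-o(1)$, the design has a zero column.

Now draw $\theta$ uniformly from $[0,C/b]^D$ and set $\ell=g_\theta(S)\in[0,C]$. Then $\theta^\star=\theta$ and $\sigma=\nu=0$. When the design is rank deficient, the conditional law of $\theta$ given the data almost surely has no atoms, so any estimator misses it. The failure probability averaged over $\theta$ is $1-o(1)$, and some fixed $\theta$ does at least as badly.

*Part (ii).* We use the van Trees method [24]. Draw $w\sim\mathcal N(0,sI_D)$ with $s=1/\sqrt{nD}$. Through its seed, a run on $S$ returns $C$ with probability $\frac12(1+\sin\langle w,x(S)\rangle)$, and $0$ otherwise. Then $\nu=0$, and the target in whitened coordinates is
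$$\vartheta(w)=\Sigma^{1/2}\theta^\star=\tfrac C2\,\mathbb E_S\big[(1+\sin\langle w,x\rangle)\,x\big].$$
Since $\|x\|^2=D$, we have $\mathbb E_w\operatorname{div}\vartheta=\frac12CDe^{-sD/2}$.

Condition on the estimator's internal randomness, so that there are finitely many possible transcripts. Let $\Psi$ be the gradient in $w$ of the log joint density of $w$ and the transcript. It is the sum of the prior score and $n$ martingale differences, one for each run.

The family $\mathrm{Bernoulli}(\frac12(1+\sin z))$ has Fisher information $1$ for almost every $z$. Hence $\mathbb E\|\Psi\|^2=D/s+nD$. Integration by parts in $w$ gives
$$\mathbb E\langle\Sigma^{1/2}\hat\theta-\vartheta(w),\Psi\rangle=\mathbb E\operatorname{div}\vartheta.$$
By Cauchy–Schwarz,
$$\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2\ge\frac{C^2De^{-sD}}{4(n+1/s)}=\frac{C^2D}{4n}\cdot\frac{e^{-\sqrt{D/n}}}{1+\sqrt{D/n}}\ge\frac{C^2D}{4n}e^{-2\sqrt{D/n}}.$$
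The bound survives averaging over the internal randomness, so it holds for some fixed $w$. □
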